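# Universally Efficient Estimation of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $f$ on $\mathbf R^d$ is observed in Gaussian white noise of level $\varepsilon$, and $T(f)$ is its value or a partial derivative at a point. We construct one data-driven probability distribution for $T(f)$, using only an upper bound on the smoothness. For every sub-Gaussian self-similar prior, of unknown law and index, it merges with the posterior as $\varepsilon\to0$. For every fixed function of Hölder type, it is calibrated and at least as informative as the posterior under the function's own tangent law. This second statement averages the noise level over $[\varepsilon(\log\log\varepsilon^{-1})^{-a},\varepsilon]$, where $a\to\infty$ arbitrarily slowly, and we prove that bounded $a$ does not suffice. We deduce an attainable efficiency bound for individual functions, adaptation with the exact non-adaptive minimax constant on all renormalizable scales at once, and confidence intervals.

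Mathematics Subject Classifications: 62G05, 62G20, 62G15, 62C12

Key Words: Adaptive estimation, Asymptotic efficiency, Bernstein–von Mises theorem, Calibration, Gaussian white noise, Renormalization.

## 1 Introduction

In a regular parametric model, the best possible accuracy is known at each parameter point. The theory of Hájek and Le Cam gives an attainable bound, and the Bernstein–von Mises theorem gives one distribution that agrees with the posterior under every smooth prior [see van der Vaart (1998)]. Estimators of a curve at a point are instead compared through worst-case risks, or through oracle inequalities with logarithmic factors.

Does the parametric theory have a counterpart in this problem? Consider the model

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbf R^d, \tag{1}$$

and the functional $T(f)=f^{(\alpha_0)}(0)$, where $\alpha_0$ is a multi-index of order $r\ge0$. For functions of smoothness $s>r$ the optimal rate is $\varepsilon^\kappa$, with

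$$\kappa=\kappa(s)=2(s-r)/(2s+d).$$

On a known convex class, the minimax affine estimator is obtained from an optimal recovery problem [Donoho and Liu (1991), Donoho and Low (1992)]. Nonlinear estimators can improve on it [Sacks and Strawderman (1982)]. When $s$ is unknown, the risk under power losses deteriorates by a logarithmic factor [Lepski (1990), Brown and Low (1996)]. General results up to constants are given by Cai and Low (2005) and Goldenshluger and Lepski (2008). Cai and Low (2006) treat errors in probability.

Exact adaptive constants were found by Lepski and Spokoiny (1997), Tsybakov (1998) and, for general scales in any dimension, Klemelä and Tsybakov (2001). The last paper applies Lepski's rule to optimal recovery kernels. Its estimator depends on the semi-norm and on the loss, and its Hölder example is restricted to $s\le1$. Its authors describe the ideal goal as an estimator that is best for every $f$, and set this goal aside as unattainable. There are further obstacles. Minimax bounds need not constrain the risk at individual functions [Brown, Low and Zhao (1997)]. Confidence intervals cannot adapt even to the radius of the class [Low (1997)], unless some functions are excluded [Picard and Tribouley (2000), Giné and Nickl (2010)].

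In this paper we show that a counterpart of the parametric theory does exist. Magnifying $f$ at the origin by a random factor produces, in the limit, a self-similar random function. We call its distribution the tangent law of $f$. The Bayes risk under this law plays the part of the inverse Fisher information. We construct a distribution $\Pi^*_\varepsilon$ for $T(f)$ with the following properties.

1. At every function it is calibrated and at least as informative as the posterior under the tangent law (Theorem 1).
2. It merges with the posterior under every sub-Gaussian self-similar prior (Theorem 2).
3. Its Bayes actions are at least as good as any regular estimator, even one tuned with knowledge of $f$. They attain the exact minimax constant, among all estimators, on every renormalizable class (Theorems 3 and 4).
4. Its quantiles give confidence intervals whose length is governed by the efficiency bound of $f$ (Theorem 5).

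Theorem 2 needs no averaging over the noise level. The statements about fixed functions average it over a very short window, and Theorem 6 shows that our condition on the window is necessary. Losses are truncated at an arbitrarily high level, as is usual in local asymptotic theory. The criterion therefore differs from that of Klemelä and Tsybakov (2001), and we make no claim about untruncated moments.

Several ideas are borrowed. Tangent laws are the analogue for functions of the tangent distributions of fractal geometry [Mörters and Preiss (1998), Hochman (2010)]. Theorem 2 is related to empirical Bayes estimation [Robbins (1956)] and to prediction of an unknown stationary process [Ornstein (1978)]. Here, however, there is a single functional, and it is never observed. The forecasting rule comes from the theory of calibration [Foster and Vohra (1998), Vovk, Takemura and Shafer (2005), Kakade and Foster (2008)]. The use of one calibrated forecast for many losses appears in Gopalan et al. (2022). For the effect of accumulating risk over sample sizes in model selection, see van Erven, Grünwald and de Rooij (2012) and van der Pas and Grünwald (2018).

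## 2 Assumptions and preliminaries

We call $u=\log(1/\varepsilon)$ the *level*. Let $\mathcal W$ be the set of compactly supported functions in $L_2(\mathbf R^d)$. We realize the observations (1) at all levels on one probability space:

$$Y_u(w)=\int fw+W_{e^{-2u}}(w),\qquad w\in\mathcal W,$$

where $(W_t)$ is a cylindrical Brownian motion. Given $Y_u$, the lower levels can be generated with the correct joint law by adding independent noise. All estimators, including those in the lower bounds, may be randomized.

Fix a known $s^*>r$. The unknown smoothness is $s\in(r,s^*]$. Let $\mathcal P$ be the polynomials of degree at most $s^*$, let $\mathcal P_s$ be those of degree less than $s$, and let $\mathbb B$ be the unit ball. The renormalization group of index $s$ is

$$S_ug(x)=h^{-s}g(hx),\qquad h=e^{-2u/(2s+d)}.$$

**Assumption 1.** *The function $f$ is deterministic, or random and independent of the noise. It has the form $f=P+g$, where $P\in\mathcal P_s$ and*

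$$\sup_{u\in\mathbf R}\mathbf E\exp\big(\|S_ug\|^2_{L_2(\mathbb B)}/L^2\big)\le3. \tag{2}$$

We then write $f\in\mathcal C(s,L)$ and $T(f)=P^{(\alpha_0)}(0)$. The assumption holds for some $L$ whenever $|f(x)-P(x)|\le C\|x\|^s$. By rescaling, it implies

$$\mathbf E\Big(\int w\,S_ug\Big)^2\le C\|w\|_2^2 \tag{3}$$

for all $u$ and all $w$ supported in a given ball.

A sequence of *windows* $I_k=[t_k,t_k+B_k]$ is called *admissible* if

$$t_k\to\infty,\qquad B_k\le t_k,\qquad B_k/\log\log t_k\to\infty. \tag{4}$$

Whenever a window is present, $u$ is uniform on it and independent of everything else, $\varepsilon=e^{-u}$, and $\mathbf P,\mathbf E$ include the average over $u$.

Let $f_k=P_k+g_k\in\mathcal C(s,L)$; the main case is a single function $f_k=f$. The law $\pi$ of a locally square integrable random function $G$ is the *tangent law* of $(f_k,I_k)$ if the finite-dimensional distributions of $(\int wS_ug_k)_{w\in\mathcal W}$ converge to those of $(\int wG)_{w\in\mathcal W}$. A law is *self-similar* if it is invariant under all $S_v$.

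**Proposition 1** *For admissible windows, every sequence $f_k\in\mathcal C(s,L)$ has a subsequence with a tangent law. Every tangent law is self-similar and satisfies (2).*

For $|\gamma|\le s^*$ choose $K_\gamma\in L_2(\mathbb B)$ with $\int K_\gamma P=P^{(\gamma)}(0)$ for all $P\in\mathcal P$. The dilates $K_\gamma^\lambda=\lambda^{-|\gamma|-d}K_\gamma(\cdot/\lambda)$ have the same property. Put $K=K_{\alpha_0}$. Choose also $w_1,w_2,\ldots\in\mathcal W$, orthogonal to $\mathcal P$, so that for each integer $N\ge1$ those supported in $N\mathbb B$ are dense in $L_2(N\mathbb B)\ominus\mathcal P$.

For a trial accuracy $\sigma>0$, set $h=(\varepsilon/\sigma)^{2/(2r+d)}$ and

$$y_{u,\sigma}(w)=\varepsilon^{-1}h^{-d/2}Y_u(w(\cdot/h)),\qquad A_{u,\sigma}=\sigma y_{u,\sigma}(K),$$

$$V_{u,\sigma}=(y_{u,\sigma}(w_i))_{i\ge1},\qquad Z_{u,\sigma}=(T(f)-A_{u,\sigma})/\sigma .$$

Thus $A_{u,\sigma}$ is a kernel estimator with bandwidth $h$, and $V_{u,\sigma}$ represents the rescaled data modulo polynomials. For a distribution $q$ on $\mathbf R$, let $q^{u,\sigma}$ be its image under $z\mapsto(z-A_{u,\sigma})/\sigma$.

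When $\sigma=\varepsilon^\kappa$ we write $y_\varepsilon,A_\varepsilon,V_\varepsilon,Z_\varepsilon$. In that case

$$Z_\varepsilon=-\int KS_ug-\xi(K),\qquad y_\varepsilon(w)=\int wS_ug+\xi(w)\quad\text{for }w\perp\mathcal P_s, \tag{5}$$

where $\xi$ is a standard white noise independent of $(u,g)$.

This leads to the *limit experiment* of a self-similar law $\pi$. Let $G\sim\pi$ be independent of $\xi$, and put $y(w)=\int wG+\xi(w)$, $Z=-y(K)$ and $V=(y(w_i))_{i\ge1}$. Denote by $\Pi_\pi(\cdot|V)$ the conditional law of $Z$ given $V$. For $p>1$ the *efficiency bound* is

$$\mathcal B_p(\pi)=\inf_\psi\mathbf E|Z-\psi(V)|^p, \tag{6}$$

where the infimum is over measurable $\psi$. Taking $\psi(V)=y(K^\lambda-K)$ and optimizing $\lambda$ gives $\mathcal B_p(\pi)\le CL^{p(1-\kappa)}$ under (2), with $C$ independent of $L$.

## 3 Results

We construct $\Pi^*_\varepsilon$ by forecasting the value that a pilot estimator will take at a higher level. At the present accuracy, that value is indistinguishable from $T(f)$. Forecasts made at lower levels can already be checked.

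Let $u\ge8$, and let $n$ be the power of 2 for which $u$ lies in the *epoch* $[n/2,n)$. Put

$$\ell=\log\log n,\qquad m=\lfloor\sqrt\ell\rfloor,\qquad b=m^2 .$$

Draw independently $J$ uniform on $\{0,\ldots,m-1\}$ and $\theta,\theta'$ uniform on $[0,\sqrt n]$. Set $u_j=u+(j-J)m$ for $0\le j\le m$. The same $n,\theta,\theta'$ are used at all these levels.

*The pilot.* At a level $v$, put $\tau_i=e^{\theta+i-v}$ and $\Delta_i=A_{v,\tau_i}-A_{v,\tau_{i-1}}$ for integer $i$. Define

$$i_1=\max\{1\le i\le2n:\ |\Delta_i|>e^\ell\tau_i\},\qquad i_2=\max\{i_1<i\le i_1+\ell^2:\ |\Delta_i|>\ell\tau_i\},$$

with $i_1=0$, respectively $i_2=i_1$, if the set is empty. The pilot is $a(v)=A_{v,\tau_{i_2}}$. This is a rule of Lepski's type whose threshold is lowered near a detected scale. Write $a_j=a(u_j)$.

*The possible outcomes.* For $0\le j<m$, let $R_j$ be the smallest number of the form $e^{\theta'+bi}$, $i\in\mathbf Z$, such that

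$$R_j\ge e^b\max_{0\le l<j}|a_{l+1}-a_l| .$$

Put $R_j=0$ if $j=0$ or the maximum is zero. With $N=\lceil e^{5b}\rceil$, let

$$\mathcal Z_j=\{a_j+R_ji/N:\ i=-N,\ldots,N\}.$$

The outcome $z_j$ of round $j$ is the point of $\mathcal Z_j$ nearest to $a_{j+1}$, the smaller one in case of a tie. A *phase* is a maximal set of rounds with the same positive value of $R_j$.

*The tests.* Let $\mathcal M$ be the space of distributions on $\mathbf R$, with the bounded Lipschitz metric $\mathrm{BL}$. Fix Lipschitz functions $\phi_1,\phi_2,\ldots$ from $\mathbf R\times\mathbf R^{\mathbf N}\times\mathcal M$ to $[0,1]$ whose integrals determine probability measures. We include among them the functions $\min\{(|z|-i)_+,1\}$, $i\ge1$, of the first argument. Put also $\phi_*(z)=\min\{m^{-1/4}e^{|z|},1\}$, and define

$$\Gamma\phi(z,v,q)=\phi(z,v,q)-\int\phi(z',v,q)\,q(dz').$$

A *test* is a triple $\omega=(c,c',\phi)$ with

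$$c,c'\in b^{-1}\mathbf Z,\qquad |c|\le4b,\qquad 0\le c'\le m,\qquad \phi\in\{\phi_*,\phi_1,\ldots,\phi_m\}.$$

In round $j$ it uses the accuracy $\sigma=R_je^{c-c'j}$. To a forecast $q$ and an outcome $z$ it assigns the discrepancy

$$\Gamma_{\omega,j}(q,z)=\Gamma\phi\big((z-A_{u_j,\sigma})/\sigma,\ V_{u_j,\sigma},\ q^{u_j,\sigma}\big).$$

*The forecast.* If $R_j=0$, let $q_j$ be the point mass at $a_j$. Otherwise let $D_{\omega,j}$ be the sum of $\Gamma_{\omega,l}(q_l,z_l)$ over the earlier rounds $l$ of the current phase. Let $q_j$ be the first distribution on $\mathcal Z_j$, in a fixed enumeration of the rational probability vectors, for which

$$\max_{z\in\mathcal Z_j}\sum_\omega\sinh(D_{\omega,j}/\sqrt m)\,\Gamma_{\omega,j}(q_j,z)<1. \tag{7}$$

It exists by Lemma 2 below, and it depends only on the levels $u_0,\ldots,u_j$.

Finally, remove mass $m^{-1/8}/4$ from each tail of $q_J$ and renormalize. The result is $\Pi^*_\varepsilon$. It uses neither $s$, nor $L$, nor a class of functions, nor a loss. To state its properties, we put $Q_\varepsilon=(\Pi^*_\varepsilon)^{u,\varepsilon^\kappa}$.

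**Theorem 1** *Let $r<s\le s^*$, let the windows $I_k$ be admissible, and let $f_k\in\mathcal C(s,L)$ have tangent law $\pi$. Then $(Z_\varepsilon,V_\varepsilon,Q_\varepsilon)$ is tight, and every absolute moment of $Q_\varepsilon$ is bounded in probability. In every limit point $(Z,V,Q)$, the pair $(Z,V)$ is distributed as in the limit experiment of $\pi$, and*

$$\mathcal L(Z\mid V,Q)=Q\quad\text{almost surely}. \tag{8}$$

Thus, in the limit, the reported distribution is the true conditional law of the error, given information that includes $V$. When $f$ is drawn from a self-similar prior, we can identify $Q$ and dispense with the window.

**Theorem 2** *Let $f=P+G\in\mathcal C(s,L)$, where $G$ has a self-similar law $\pi$ and $r<s\le s^*$. Then, for nonrandom $\varepsilon\to0$,*

$$\mathrm{BL}\big(Q_\varepsilon,\Pi_\pi(\cdot|V_\varepsilon)\big)\to0\quad\text{in probability}.$$

*If the coefficient vector of $P\in\mathcal P_s$ has a density and is independent of $G$, the same holds with the exact posterior $\mathcal L(Z_\varepsilon|Y_u)$ in place of $\Pi_\pi(\cdot|V_\varepsilon)$.*

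We turn to point estimation. For $p>1$, let $T^*_{\varepsilon,p}$ minimize $a\mapsto\int|z-a|^p\,\Pi^*_\varepsilon(dz)$. In particular, $T^*_{\varepsilon,2}$ is the mean of $\Pi^*_\varepsilon$. The risk on $I_k$, truncated at $M$, is

$$\mathcal R_{k,M}(T_\varepsilon,f)=\mathbf E\min\{\varepsilon^{-p\kappa}|T_\varepsilon-T(f)|^p,\ M\}.$$

An estimator is *regular* along $(f_k,I_k)$ if, for each $\delta>0$, there are $w'_1,\ldots,w'_l\in\mathcal W$ orthogonal to $\mathcal P_s$ and a continuous $\psi$ such that

$$\limsup_k\mathbf P\Big(\big|\varepsilon^{-\kappa}(T_\varepsilon-A_\varepsilon)-\psi(y_\varepsilon(w'_1),\ldots,y_\varepsilon(w'_l))\big|>\delta\Big)\le\delta .$$

In words, it asymptotically applies one rule, linear or not, to the rescaled data. Every kernel estimator with bandwidth $c\varepsilon^{2/(2s+d)}$ and a kernel in $\mathcal W$ reproducing $T$ on $\mathcal P_s$ is regular. The rule may be chosen with knowledge of $s$ and $f$.

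**Theorem 3** *Let $p>1$. Under the conditions of Theorem 1:*

*(i) $\limsup_k\mathcal R_{k,M}(T^*_{\varepsilon,p},f_k)\le\mathcal B_p(\pi)$ for every $M$.*

*(ii) $\lim_{M\to\infty}\liminf_k\mathcal R_{k,M}(T_\varepsilon,f_k)\ge\mathcal B_p(\pi)$ for every regular estimator.*

*Under the conditions of the second part of Theorem 2, the bound applies to all estimators:*

*(iii) $\lim_{M\to\infty}\liminf_{\varepsilon\to0}\inf_{T_\varepsilon}\mathbf E\min\{\varepsilon^{-p\kappa}|T_\varepsilon-T(f)|^p,M\}\ge\mathcal B_p(\pi)$.*

Minimax results follow for any class with the following structure. Neither convexity nor symmetry is required.

**Assumption 2.** *$\mathcal F=\mathcal P_s+\mathcal G$ for some $s\in(r,s^*]$. The nonempty set $\mathcal G$ is invariant under all $S_u$, bounded in $L_2(\mathbb B)$, and closed under weak $L_2$ convergence on all balls.*

Define

$$v_p(\mathcal F)=\sup\{\mathcal B_p(\pi):\ \pi\text{ is a self-similar law on }\mathcal G\}.$$

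**Theorem 4** *Let $p>1$ and let the windows be admissible. For every $\mathcal F$ satisfying Assumption 2,*

$$\lim_{M\to\infty}\limsup_k\sup_{f\in\mathcal F}\mathcal R_{k,M}(T^*_{\varepsilon,p},f)=\lim_{M\to\infty}\liminf_k\inf_{T_\varepsilon}\sup_{f\in\mathcal F}\mathcal R_{k,M}(T_\varepsilon,f)=v_p(\mathcal F).$$

*The infimum is over all estimators, including those that know $\mathcal F$.*

So adaptation costs nothing, in the rate or in the constant, and one estimator serves all scales. By Theorem 3(iii), $v_p(\mathcal F)$ is at most the classical non-adaptive minimax constant at a single noise level.

Next let $C_\varepsilon$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\Pi^*_\varepsilon$, where $0<\alpha<1$.

**Theorem 5** *For admissible windows, and for all $s\in(r,s^*]$, $L>0$ and $\delta>0$,*

$$\limsup_k\sup_{f\in\mathcal C(s,L)}\mathbf P\big(\mathrm{dist}(T(f),C_\varepsilon)>\delta\varepsilon^\kappa\big)\le\alpha. \tag{9}$$

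*Under the conditions of Theorem 1, for every $M$,*

$$\limsup_k\mathbf E\min\{\varepsilon^{-2\kappa}|C_\varepsilon|^2,M\}\le4\mathcal B_2(\pi)/\alpha .$$

*Under those of Theorem 2, if $\Pi_\pi(\cdot|V)$ is almost surely atomless, then $\mathbf P(T(f)\in C_\varepsilon)\to1-\alpha$ for nonrandom $\varepsilon\to0$.*

**Remark 1.** If $s$ is known, we can enlarge $C_\varepsilon$ by $\delta\varepsilon^\kappa$. The resulting interval has uniform coverage for every $L$, and its length adapts to $f$ up to this margin. At a single noise level this is impossible by Low (1997). If $s$ is unknown, the margin cannot be computed, and (9) only controls misses that are not negligible relative to the rate.

Our last result shows that the length condition in (4) is necessary even for the rate. Let $\mathcal H(s,L)$ be the Hölder class defined by

$$|f^{(\gamma)}(x)-f^{(\gamma)}(x')|\le L\|x-x'\|^{s-|\gamma|},\qquad|\gamma|=\lceil s\rceil-1 .$$

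**Theorem 6** *Let $t_k\to\infty$ and $0\le B_k\le C\log\log t_k$. Let $T_\varepsilon$ be any estimator such that $\varepsilon^{-\kappa(s^*)}T_\varepsilon$ is bounded in probability on these windows when $f=0$. Then, for every $L>0$ and Lebesgue almost every $s\in(r,s^*)$,*

$$\lim_{M\to\infty}\limsup_k\sup_{f\in\mathcal H(s,L)}\mathcal R_{k,M}(T_\varepsilon,f)=\infty .$$

**Remark 2.** The parameters of the construction were chosen to reach this threshold. Convergence is very slow, and the procedure is not proposed for numerical use.

The proofs are given in Section 7.

## 4 Other statistical models

The forecasting step does not use the Gaussian model. Consider any increasing family of observations indexed by $u\ge0$, for example the first $\lfloor e^{2u}\rfloor$ members of a sample. Let $T$ be a real parameter and $a(u)$ an estimator of it. Apply the construction with this pilot, with $A_{u,\sigma}=a(u)$ and $V_{u,\sigma}=0$.

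**Theorem 7** *Suppose that $\sup_u\mathbf E|e^{\kappa u}(a(u)-T)|\le L$ for some unknown $\kappa\in(0,1]$ and $L$. The law of the data may vary with $k$. On admissible windows, $(Z_\varepsilon,Q_\varepsilon)$ is tight and every limit point satisfies $\mathcal L(Z|Q)=Q$. Moreover, $|C_\varepsilon|=O_{\mathbf P}(\varepsilon^\kappa)$, and for every $\delta>0$,*

$$\limsup_k\mathbf P(\mathrm{dist}(T,C_\varepsilon)>\delta\varepsilon^\kappa)\le\alpha .$$

This covers density estimation, regression and nonlinear functionals, with bias and standard deviation of the same order. Unlike subsampling with an unknown rate [Bertail, Politis and Romano (1999)], it does not require the estimator to have a limit distribution.

## 5 Examples

**1. Hölder and Taylor classes.** The Taylor class consists of the functions $P+g$ with $P\in\mathcal P_s$ and $|g(x)|\le L\|x\|^s$.

**Proposition 2** *For all $d\ge1$, $r<s\le s^*$ and $L>0$, the Hölder and Taylor classes satisfy Assumption 2, and $0<v_p<\infty$.*

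Theorem 4 therefore gives sharp adaptation on the Hölder scale of any order, without knowledge of the optimal recovery kernels. We do not have a closed form for $v_p$.

**2. Functions with an expansion.** Let $f\in\mathcal C(s,L)$ be deterministic, with $f=P+g_0+o(\|x\|^s)$ at the origin, where $g_0$ is positively homogeneous of degree $s$. The tangent law is the point mass at $g_0$. We have

$$Z=y(K^\lambda-K)-\int K^\lambda g_0-\xi(K^\lambda),$$

and the last term tends to zero as $\lambda\to\infty$. Hence $Z$ is a function of $V$ and $\mathcal B_p=0$. On admissible windows, the error of $T^*_{\varepsilon,p}$ is $o_{\mathbf P}(\varepsilon^\kappa)$. This includes the cusp $\|x\|^s$.

**3. Gaussian priors.** By Fernique's theorem, every self-similar Gaussian law on locally square integrable functions satisfies (2). Theorem 2 thus covers fractional Brownian fields of unknown index.

For instance, let $d=1$, $r=0$, $s^*\ge1/2$, and let $f-f(0)$ be $c$ times a two-sided Brownian motion, $c>0$. By Wiener's filtering formula, $\Pi^*_\varepsilon$ is asymptotically normal with variance $c\varepsilon/2$. Its centre is the estimator with kernel $e^{-|x|}/2$ and bandwidth $\varepsilon/c$.

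## 6 Lemmas

Constants $C,c>0$ may depend on $d,r,s,s^*,L$ and the kernels. In the analysis we continue the construction through all rounds $j=0,\ldots,m-1$. Given $n,\theta,\theta'$ and the observations, this *run* depends on $(u,J)$ only through $u_0$. We call it *accurate* if

$$|a_j-T(f)|\le m^5e^{-\kappa u_j},\qquad j=0,\ldots,m. \tag{10}$$

**Lemma 1** *Let $f\in\mathcal C(s,L)$, and let $u_0$ be uniform on an interval $I\subset[n/2,n)$, independently of everything else. The run is accurate with probability at least $1-3\ell/|I|-o(1)$ as $n\to\infty$, uniformly in $f$ and $I$.*

*Proof.* Fix $\theta$ and a level $v\in[n/4,2n]$. Put $\sigma=e^{-\kappa v}$ and $i^*=i^*(v)=(1-\kappa)v-\theta$. Then $\tau_i=\sigma e^{i-i^*}$, and $\ell+1<i^*<2n$ for large $n$. Write

$$A_{v,\tau_i}=T(f)+\beta_i+\eta_i,\qquad \eta_i\sim\mathcal N(0,\|K\|_2^2\tau_i^2).$$

The bandwidth is $e^{-2(\theta+i)/(2r+d)}$, so the bias $\beta_i$ does not depend on $v$. By (2), the variables $\beta_ie^{\mu(i-i^*)}/\sigma$, with $\mu=\kappa/(1-\kappa)$, are uniformly sub-Gaussian.

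Let $\mathcal E_v$ be the event on which

$$\begin{aligned}
|\eta_i|&\le e^\ell\tau_i/4 &&\text{for }0\le i\le2n,\\
|\eta_i|&\le\ell\max(\tau_i,\sigma)/4 &&\text{for }0\le i\le i^*+\ell^2,\\
|\beta_i|&\le\ell\sigma/4 &&\text{for }i\ge i^*-1.
\end{aligned}$$

Since $e^\ell=\log n$, union bounds give $\mathbf P(\mathcal E_v^c)\le Ce^{-c\ell^2}$.

On $\mathcal E_v$ neither search can select an index above $i^*$, so $i_1\le i_2\le i^*$. Comparison with the index $\lfloor i^*\rfloor$ gives

$$|a(v)-T(f)|\le\ell\sigma/2+\sum_{i_2<i\le i^*}|\Delta_i| .$$

Each term is at most $e^\ell\tau_i$, so those with $i\le i^*-\ell$ sum to at most $2\sigma$. Each of the remaining terms, of which there are at most $\ell+1$, is bounded by $\ell\sigma$ in either of two cases:

(a) $i_1\ge i^*-\ell^2$, by the definition of $i_2$;

(b) $|\beta_i-\beta_{i-1}|\le\sigma$ for all $i\in(i^*-\ell,i^*]$, by the definition of $\mathcal E_v$.

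In both cases, for large $n$,

$$|a(v)-T(f)|\le2\ell^2\sigma\le m^5\sigma. \tag{11}$$

Call $v$ *rough* if (b) fails. This depends only on $g$ and $\theta$. Suppose that some $v'$ with $2\ell\le v-v'\le\ell^2/2$ is rough, and let $i$ be an index violating (b) at $v'$. Since $i\le i^*(v')$, at level $v$ we have

$$\tau_i\le e^{-\kappa v'}e^{-(v-v')}<e^{-2\ell}|\beta_i-\beta_{i-1}| .$$

On $\mathcal E_v$ this forces $|\Delta_i|>e^\ell\tau_i$. Hence $i_1\ge i>i^*(v')-\ell\ge i^*(v)-\ell^2$, which is (a).

Call $v\in[n/2,n+b]$ *exceptional* if it is rough and no such $v'$ exists. We have proved (11) on $\mathcal E_v$ for all other $v$ in this range. Two exceptional levels are at distance less than $2\ell$ or more than $\ell^2/2$. Since $b\le\ell$, within any interval of length $\ell^2/4$ the points $u_0$ for which $[u_0,u_0+b]$ contains an exceptional level have measure at most $3\ell$. The probability that (10) fails is therefore at most

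$$3\ell/|I|+12/\ell+C(m+1)e^{-c\ell^2}.\qquad\square$$

**Lemma 2** *A forecast satisfying (7) exists. For any observations, any phase and any test $\omega$, if $m\ge2$,*

$$\Big|\sum_{j\text{ in the phase}}\Gamma_{\omega,j}(q_j,z_j)\Big|\le C\sqrt m\log m .$$

*Proof.* This is the fixed point argument of defensive forecasting. Let $F(q,z)$ be the sum in (7), with $q$ in place of $q_j$. It is continuous in $q$, and $\sum_zq(z)F(q,z)=0$. By Brouwer's theorem, the map

$$q\mapsto\frac{q(\cdot)+F_+(q,\cdot)}{1+\sum_zF_+(q,z)}$$

has a fixed point. At that point $F_+(q,z)=q(z)\sum_{z'}F_+(q,z')$. Multiplying by $F(q,z)$ and summing gives $\sum_zF_+^2(q,z)=0$. Hence (7) holds at all sufficiently close rational vectors.

There are $N_0\le Cm^8$ tests, and $|\Gamma_{\omega,j}|\le1$. For $|y|\le1$,

$$\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x .$$

By (7), one round changes $\Phi=\sum_\omega\cosh(D_\omega/\sqrt m)$ to at most $(1+1/m)\Phi+1$. A phase starts with $\Phi=N_0$ and has at most $m$ rounds. It therefore ends with $\Phi\le e(N_0+m)$, which gives the bound. $\square$

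**Lemma 3** *Let $0<\kappa\le1$ and $\sigma_j=e^{-\kappa u_j}$. There are numbers $\tilde\sigma_j$, $0\le j<m$, depending only on $n,u_0,\theta',\kappa$ and satisfying $|\log(\tilde\sigma_j/\sigma_j)|\le1/m$, with the following property. Put*

$$(\tilde Z_j,\tilde V_j,\tilde Q_j)=(Z_{u_j,\tilde\sigma_j},V_{u_j,\tilde\sigma_j},q_j^{u_j,\tilde\sigma_j}).$$

*For $\phi=\phi_*$ or any fixed $\phi_i$, and for $n$ large enough, every accurate run satisfies*

$$\Big|\frac1m\sum_{j<m}\Gamma\phi(\tilde Z_j,\tilde V_j,\tilde Q_j)\Big|\le Cm^{-1/2}\log m. \tag{12}$$

*Proof.* We have $\log\sigma_j=\log\sigma_0-\kappa mj$. To define $\tilde\sigma_j$, round $\log\sigma_0$ to the nearest point of $\theta'+b^{-1}\mathbf Z$ and $\kappa m$ to the nearest point of $b^{-1}\mathbf Z$. On an accurate run,

$$e^{-b}\sigma_0\le\sigma_j\le\sigma_0,\qquad|a_{j+1}-a_j|\le2m^5\sigma_j,\qquad R_j\le e^{3b}\sigma_0 .$$

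First consider the sum in (12) with $z_j$ in place of $T(f)$. At most six phases have $R_j\ge e^{-2b}\sigma_0$. In each of them $|\log R_j-\log\tilde\sigma_0|\le4b$, so some test uses exactly $\phi$ and the accuracies $\tilde\sigma_j$. By Lemma 2, these phases contribute at most $C\sqrt m\log m$.

In every other round, $z_j$ and the support of $q_j$ lie within $R_j\le e^{-b}\sigma_j$ of $a_j$. Since $\phi$ is Lipschitz, with constant 1 for $\phi_*$, these rounds contribute $O(me^{-b})$.

It remains to replace $z_j$ by $T(f)$. By (10), $|a_{j+1}-T(f)|\le m^5e^{-\kappa m}\sigma_j$. If $|a_{j+1}-a_j|\le R_j$, then

$$|z_j-a_{j+1}|\le R_j/N\le e^{-b}\sigma_j .$$

In all cases $|z_j-a_{j+1}|\le|a_{j+1}-a_j|$, because $a_j\in\mathcal Z_j$. Moreover, at most one round satisfies

$$|a_{j+1}-a_j|>\max(R_j,e^{-m}\sigma_j).$$

Indeed, after such a round the range is at least $e^{b-m}\sigma_j\ge2m^5\sigma_j$, which covers all later increments. Hence, in all rounds but one,

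$$|z_j-T(f)|\le(m^5e^{-\kappa m}+e^{-m})\sigma_j .$$

The replacement therefore changes the sum by at most $1+o(1)$. $\square$

The next lemma shows that nothing is lost by discarding all of $\mathcal P$ rather than only $\mathcal P_s$.

**Lemma 4** *In the limit experiment of a self-similar law satisfying (2), let $\mathcal V_s$ be the $\sigma$-field generated by $y(w)$, $w\perp\mathcal P_s$. Then $\mathcal L(Z|\mathcal V_s)=\Pi_\pi(\cdot|V)$.*

*Proof.* We work modulo null sets. By (3), $y(w)$ is $V$-measurable for all $w\perp\mathcal P$. Thus $\mathcal V_s$ is generated by $V$ and the variables $y(K_\gamma)$ with $s\le|\gamma|\le s^*$. Put $\lambda_j=e^{2j/(2s+d)}$. The difference $y(K_\gamma)-y(K_\gamma^{\lambda_j})$ is $V$-measurable, and

$$y(K_\gamma^{\lambda_j})=\lambda_j^{s-|\gamma|}\int K_\gamma S_{-j}G+\xi(K_\gamma^{\lambda_j}).$$

If $|\gamma|>s$, this tends to zero in $L_2$ as $j\to\infty$. If $|\gamma|=s$, the mean ergodic theorem shows that its Cesàro means converge to an $S_1$-invariant function of $G$. Hence $\mathcal V_s=\sigma(V,\Theta)$, where $\Theta$ is an $S_1$-invariant random vector.

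Let $\mathcal A$ be generated by $\int wG$, $w\perp\mathcal P$. This $\sigma$-field is preserved by $S_1$. Since $\int K^\lambda G\to0$ in $L_2$ as $\lambda\to0$, the variable $\int KG$ is $\mathcal A$-measurable. So $(Z,V)$ is measurable with respect to $\mathcal A$ and $\xi$.

For bounded measurable $\chi$, the variable $H=\mathbf E(\chi(\Theta)|\mathcal A)$ is $S_1$-invariant. Approximate it in $L_1$ by $F(\int w_1G,\ldots,\int w_lG)$, with $F$ bounded and Lipschitz. By invariance, the approximation is equally good with $S_{-j}G$ in place of $G$. But $\int w_iS_{-j}G$ differs from the $V$-measurable variable $y(\lambda_j^{-s-d}w_i(\cdot/\lambda_j))$ by a noise term with standard deviation $e^{-j}\|w_i\|_2$. Hence $H$ is $V$-measurable.

It follows that $\mathbf E(\chi(\Theta)|Z,V)=\mathbf E(H|Z,V)=H$. Thus $\Theta$ and $Z$ are conditionally independent given $V$. $\square$

**Lemma 5** *Under the conditions of the second part of Theorem 2,*

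$$\mathbf E\big\|\mathcal L(Z_\varepsilon|Y_u)-\Pi_\pi(\cdot|V_\varepsilon)\big\|_{TV}\to0 .$$

*Proof.* Let $h=\varepsilon^{2/(2s+d)}$. The data are equivalent to the pair formed by $V'=(V_\varepsilon,(y_\varepsilon(K_\gamma))_{|\gamma|\ge s})$ and the vector $U$ with coordinates

$$U_\gamma=h^{s-|\gamma|}y_\varepsilon(K_\gamma)=P^{(\gamma)}(0)+h^{s-|\gamma|}\Xi_\gamma,\qquad|\gamma|<s,$$

where $\Xi_\gamma=\int K_\gamma S_uG+\xi(K_\gamma)$. The triple $(Z_\varepsilon,V',\Xi)$ is independent of $P$, and its law does not depend on $\varepsilon$.

Translations are continuous in $L_1$. Hence the law of $(Z_\varepsilon,V',U)$ converges in total variation to that of $(Z_\varepsilon,V',(P^{(\gamma)}(0))_{|\gamma|<s})$. Under the latter law, the conditional distribution of $Z_\varepsilon$ given the other two components is $\Pi_\pi(\cdot|V_\varepsilon)$, by Lemma 4. Finally, the expected total variation distance between conditional laws is at most twice that between the joint laws. $\square$

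## 7 Proofs of the results

**Proof of Proposition 1.** Take an orthonormal basis of $L_2(\mathbf R^d)$ whose elements are each supported in one of the shells $i\le\|x\|<i+1$. By (3), the coordinates of $S_ug_k$ are tight in $\mathbf R^{\mathbf N}$. By Fatou's lemma, a subsequential limit defines a locally square integrable $G$ satisfying (3) and the bound in (2) at $u=0$. Inequality (3) extends the convergence to all $w\in\mathcal W$.

For fixed $v$, the laws of $u$ and $u+v$ are within $|v|/B_k\to0$ in total variation. Since $S_vS_u=S_{u+v}$, the limit is self-similar. $\square$

**Proof of Theorem 1.** The convergence of $(Z_\varepsilon,V_\varepsilon)$ follows from (5).

A window meets at most two epochs, and we treat each piece $I$ separately. An error of order $\ell/|I|$ on a piece contributes $O(\ell/B_k)=o(1)$ overall. On $I$, the law of $(u_0,J)=(u-Jm,J)$ is within $b/|I|$ in total variation of the law under which $u_0$ is uniform on $I$ and independent of $J$. We may therefore use the latter law. Then $J$ is uniform and independent of the run, and Lemmas 1 and 3 give

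$$\mathbf E\,\Gamma\phi_i(\tilde Z_J,\tilde V_J,\tilde Q_J)\to0,\qquad i\ge1. \tag{13}$$

Let $H=\int\min(e^{|z|},m^{1/4})\,\tilde Q_J(dz)$. Apply (12) to $\phi_*$ and multiply by $m^{1/4}$. Since $\tilde Z_J$ is uniformly sub-Gaussian by (2),

$$\mathbf E\big[H\,\mathbf 1\{\text{the run is accurate}\}\big]\le\mathbf Ee^{|\tilde Z_J|}+o(1)\le C .$$

Thus $H=O_{\mathbf P}(1)$, and $\tilde Q_J$ is tight. With probability tending to one,

$$\tilde Q_J(e^{|z|}>m^{1/4})\le Hm^{-1/4}<m^{-1/8}/4 .$$

On this event, the trimmed version $\bar Q$ of $\tilde Q_J$ is supported in $\{e^{|z|}\le m^{1/4}\}$ and satisfies $\bar Q\le2\tilde Q_J$. Therefore

$$\int e^{|z|}\,\bar Q(dz)=O_{\mathbf P}(1),\qquad\|\bar Q-\tilde Q_J\|_{TV}\to0. \tag{14}$$

We now pass from $\tilde\sigma_J$ to $\varepsilon^\kappa$. The ratio $\lambda$ of the corresponding bandwidths tends to 1 uniformly and does not depend on the observations. We have

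$$y_{u,\tilde\sigma_J}(w_i)-y_\varepsilon(w_i)=y_\varepsilon\big(\lambda^{-d/2}w_i(\cdot/\lambda)-w_i\big),\qquad A_{u,\tilde\sigma_J}-A_\varepsilon=\varepsilon^\kappa y_\varepsilon(K^\lambda-K).$$

The arguments on the right are orthogonal to $\mathcal P$, have bounded supports and tend to zero in $L_2$. By (3) and (5), each coordinate of $\tilde V_J-V_\varepsilon$ tends to zero in probability. For the same reason, $Z_\varepsilon$ and $Q_\varepsilon$ are the images of $\tilde Z_J$ and $\bar Q$ under a map $z\mapsto(1+o(1))z+o_{\mathbf P}(1)$.

Together with (14), this proves the assertions on tightness and moments. It also shows that $(Z_\varepsilon,V_\varepsilon,Q_\varepsilon)$ and $(\tilde Z_J,\tilde V_J,\tilde Q_J)$ have the same limit points.

Each $\Gamma\phi_i$ is bounded and continuous, so (13) gives $\mathbf E\,\Gamma\phi_i(Z,V,Q)=0$ for every limit point. Let $Z'$ have conditional law $Q$ given $(V,Q)$. Then $\mathbf E\phi_i(Z,V,Q)=\mathbf E\phi_i(Z',V,Q)$ for all $i$. The two triples have the same law, which is (8). $\square$

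**Proof of Theorem 2.** Adding $P\in\mathcal P$ to $f$ shifts all kernel estimators, pilots and forecasts by $T(P)$. It does not change $(Z_\varepsilon,V_\varepsilon,Q_\varepsilon)$. We first take $P=0$ and show that the law $\Lambda_u$ of this triple varies slowly with $u$.

Let $u$ and $u+v$ lie in the same epoch. Put $\lambda=e^{-2v/(2s+d)}$ and

$$Y'_t(w)=\lambda^{-s-d}Y_{t+v}(w(\cdot/\lambda)).$$

This is a family of observations of $S_vG$, so it has the same law as $Y$. Direct substitution gives

$$y'_{t,\sigma}=y_{t+v,\,e^{-\kappa v}\sigma},\qquad A'_{t,\sigma}=e^{\kappa v}A_{t+v,\,e^{-\kappa v}\sigma}.$$

Compare the construction on $Y'$ at level $u$, using $(J,\theta,\theta')$, with that on $Y$ at level $u+v$, using

$$\big(J,\ \theta+(1-\kappa)v,\ \theta'-\kappa v\big).$$

The pilots, ranges and outcome grids of the first are $e^{\kappa v}$ times those of the second. By induction on the rounds, all discrepancies and all selected probability vectors coincide. Hence the normalized triples coincide. Since $\theta,\theta'$ are uniform on $[0,\sqrt n]$, we obtain

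$$\|\Lambda_u-\Lambda_{u+v}\|_{TV}\le|v|/\sqrt n .$$

Thus $\Lambda_u$ is within $o(1)$ of its average over a window of length $\ell^2$ that contains $u$ and lies in its epoch. Such windows are admissible, and the tangent law is $\pi$. So the conclusions of Theorem 1 hold along every nonrandom sequence $\varepsilon\to0$.

Now let $P$ have a density and be independent of $G$. For a bounded Lipschitz $\chi$, put $\hat\chi=\int\chi\,dQ_\varepsilon$ and $\chi_\varepsilon=\mathbf E(\chi(Z_\varepsilon)|Y_u)$. Since $\hat\chi$ is a randomized function of the data,

$$\mathbf E(\hat\chi-\chi_\varepsilon)^2=\mathbf E(\chi(Z_\varepsilon)-\hat\chi)^2-\mathbf E(\chi(Z_\varepsilon)-\chi_\varepsilon)^2 .$$

Along a convergent subsequence, (8) and Lemma 5 show that the right side tends to

$$\mathbf E\,\mathrm{Var}(\chi(Z)|V,Q)-\mathbf E\,\mathrm{Var}(\chi(Z)|V)\le0 .$$

Hence $\hat\chi-\chi_\varepsilon\to0$ in probability. Both $Q_\varepsilon$ and $\mathcal L(Z_\varepsilon|Y_u)$ are tight, and we have shown that they agree in every joint limit. This is the second assertion. The first follows from Lemma 5 and the invariance with respect to $P$. $\square$

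**Proof of Theorem 3.** (i) Let $a_p(q)$ be the unique minimizer of $\int|z-a|^pq(dz)$. Then

$$\varepsilon^{-\kappa}(T^*_{\varepsilon,p}-T(f_k))=a_p(Q_\varepsilon)-Z_\varepsilon .$$

The map $a_p$ is weakly continuous on each set $\{q:\int|z|^{p+1}dq\le C\}$. By Theorem 1, along a convergent subsequence the risk tends to $\mathbf E\min\{|Z-a_p(Q)|^p,M\}$. For every measurable $\psi$, (8) gives

$$\mathbf E|Z-a_p(Q)|^p=\mathbf E\min_a\int|z-a|^p\,dQ\le\mathbf E\int|z-\psi(V)|^p\,dQ=\mathbf E|Z-\psi(V)|^p. \tag{15}$$

This proves (i).

(ii) Define

$$\mathcal B_{p,M}(\pi)=\mathbf E\inf_a\int\min\{|z-a|^p,M\}\,\Pi_\pi(dz|V).$$

For a distribution with finite $p$th moment, near-minimizers of the inner integral stay bounded as $M\to\infty$. Fatou's lemma and monotone convergence therefore give $\mathcal B_{p,M}(\pi)\uparrow\mathcal B_p(\pi)$.

The truncated loss is bounded and Lipschitz. For a regular estimator, (5) and Lemma 4 yield

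$$\liminf_k\mathcal R_{k,M}\ge\mathbf E\min\{|Z-\psi(y(w'_1),\ldots,y(w'_l))|^p,M\}-C_M\delta\ge\mathcal B_{p,M}(\pi)-C_M\delta .$$

Let $\delta\to0$ and then $M\to\infty$.

(iii) Condition on the data and apply Lemma 5. Uniformly over all estimators,

$$\mathbf E\min\{\varepsilon^{-p\kappa}|T_\varepsilon-T(f)|^p,M\}\ge\mathcal B_{p,M}(\pi)-o(1),\qquad\varepsilon\to0. \tag{16}$$

Letting $M\to\infty$ completes the proof. $\square$

**Proof of Theorem 4.** We have $\mathcal F\subset\mathcal C(s,L)$ for some $L$. Fix $M$ and choose $f_k\in\mathcal F$ at which the risk of $T^*_{\varepsilon,p}$ is within $1/k$ of its supremum. Every subsequence has a further subsequence with a tangent law $\pi$. The image of $\mathcal G$ in the coordinate space used for Proposition 1 is compact, so $\pi(\mathcal G)=1$. By Theorem 3(i), the first expression in the theorem is at most $v_p(\mathcal F)$.

Conversely, let $G$ have a self-similar law $\pi$ on $\mathcal G$. Let $P\in\mathcal P_s$ have independent standard normal coefficients, independent of $G$. Then $P+G\in\mathcal F$. Average (16) over $I_k$, and let $k\to\infty$ and then $M\to\infty$. The second expression is at least $\mathcal B_p(\pi)$, and hence at least $v_p(\mathcal F)$. Since it does not exceed the first, both equal $v_p(\mathcal F)$. $\square$

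**Proof of Theorem 5.** It suffices to consider an arbitrary sequence $f_k\in\mathcal C(s,L)$ and a subsequence along which Theorem 1 gives a limit. By Skorokhod's representation, we may assume almost sure convergence.

If $T(f_k)$ lies more than $\delta\varepsilon^\kappa$ below $C_\varepsilon$, then $Q_\varepsilon((-\infty,Z_\varepsilon+\delta))\le\alpha/2$. If this occurs for infinitely many $k$, then $Q((-\infty,Z])\le\alpha/2$. By (8), the last event has probability at most $\alpha/2$. The upper endpoint is treated symmetrically, which proves (9).

Each of the two closed tails cut off by the endpoints of $C_\varepsilon$ has mass at least $\alpha/2$. Hence

$$\varepsilon^{-2\kapp a}|C_\varepsilon|^2\le4\,\mathrm{Var}(Q_\varepsilon)/\alpha .$$

By the moment assertion of Theorem 1, $\mathrm{Var}(Q_\varepsilon)$ converges in law to $\mathrm{Var}(Q)$. By (15), $\mathbf E\,\mathrm{Var}(Q)\le\mathcal B_2(\pi)$. This gives the bound on the length.

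In the setting of Theorem 2 the limit is $Q=\Pi_\pi(\cdot|V)$. If it is atomless, both $Q_\varepsilon((-\infty,Z_\varepsilon])$ and $Q_\varepsilon((-\infty,Z_\varepsilon))$ converge jointly to the same uniform variable. The last assertion follows. $\square$

**Proof of Theorem 6.** We use a mixture over scales, as in adaptive testing [Spokoiny (1996)]. Write $t=t_k$, $\ell=\log\log t$ and $\varepsilon_0=e^{-t+\ell/8}$. The event $\mathcal U=\{u\le t+\ell/8\}$ has probability bounded away from zero, and on it

$$e^{\ell/8}\le\varepsilon_0/\varepsilon\le(\log t)^{1/4}.$$

Let $\varphi$ be smooth, compactly supported and equal to $x^{\alpha_0}/\alpha_0!$ on $\mathbb B$. Put

$$f_s=c_0h_s^s\varphi(\cdot/h_s),\qquad h_s=\varepsilon_0^{2/(2s+d)} .$$

For small $c_0>0$ we have $f_s\in\mathcal H(s,L)$ for all $s\in(r,s^*)$. Also $T(f_s)=c_0\varepsilon_0^{\kappa(s)}$. Bounding the wider bump by its supremum gives, on $\mathcal U$,

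$$\varepsilon^{-2}\Big|\int f_sf_{s'}\Big|\le C\Big(\frac{\varepsilon_0}{\varepsilon}\Big)^2\Big(\frac{\min(h_s,h_{s'})}{\max(h_s,h_{s'})}\Big)^{d/2}\le C\sqrt{\log t}\,e^{-ct|s-s'|}.$$

Draw $s$ uniformly from $(r,s^*)$. The likelihood ratio of the resulting mixture with respect to $f=0$ has second moment $\mathbf E\exp(\varepsilon^{-2}\int f_sf_{s'})$, where $s'$ is an independent copy of $s$. Splitting according to whether $|s-s'|\le t^{-1/2}$ bounds this by

$$1+o(1)+Ct^{-1/2}e^{C\sqrt{\log t}}=1+o(1).$$

Hence, uniformly on $\mathcal U$, the mixture is within $o(1)$ in total variation of the law under $f=0$.

By assumption, $|T_\varepsilon|\le\ell\varepsilon^{\kappa(s^*)}$ with probability tending to one under $f=0$, also conditionally on $\mathcal U$. The conditional statement therefore holds under the mixture. Along a subsequence, it holds under $f_s$ for almost every $s$. On this event,

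$$\varepsilon^{-\kappa(s)}|T_\varepsilon-T(f_s)|\ge c_0e^{\kappa(s)\ell/8}-\ell\to\infty .$$

Thus $\limsup_k\mathcal R_{k,M}(T_\varepsilon,f_s)\ge cM$, with $c>0$ independent of $M$. $\square$

**Proof of Theorem 7.** By Markov's inequality, the run is accurate with probability at least $1-(m+1)L/m^5$. Lemmas 2 and 3 are deterministic, so (13) holds as before.

The variables $\tilde Z_J$ are tight. Applying (13) to $\min\{(|z|-i)_+,1\}$ gives

$$\limsup_k\mathbf E\,\tilde Q_J(|z|\ge i+1)\le\limsup_k\mathbf P(|\tilde Z_J|>i),$$

so $\tilde Q_J$ is tight. Neither trimming nor replacing $\tilde\sigma_J$ by $\varepsilon^\kappa$ changes the limit points. The last paragraph of the proof of Theorem 1 now gives $\mathcal L(Z|Q)=Q$. The coverage bound follows as in Theorem 5, and the bound on the length follows from tightness. $\square$

**Proof of Proposition 2.** Let $\mathcal G$ consist of the members of the class whose Taylor polynomial vanishes. It is bounded in $L_2(\mathbb B)$ and invariant under $S_u$. For the Taylor class it is convex and strongly closed on balls, hence weakly closed. For the Hölder class, closedness follows from the Arzelà–Ascoli theorem. Finiteness of $v_p$ follows from the bound after (6).

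For positivity, take $\varphi$ as above and put $\bar\varphi=\varphi-x^{\alpha_0}/\alpha_0!$. Let $\zeta_j$, $j\in\mathbf Z$, be independent random signs. Let $U$ be uniform on $[0,1]$ and independent of them. Define

$$G=c\sum_{j\in\mathbf Z}\zeta_j\lambda_j^{-s}\bar\varphi(\lambda_j\,\cdot),\qquad\lambda_j=2^{j+U}.$$

The law $\pi$ of $G$ is self-similar. Since $|\bar\varphi^{(\gamma)}(x)|\le C\|x\|^{r-|\gamma|}\mathbf 1\{\|x\|\ge1\}$, summation gives

$$|G^{(\gamma)}(x)|\le Cc\|x\|^{s-|\gamma|},\qquad x\ne0,\quad|\gamma|\le\lceil s\rceil .$$

For small $c$, this places $G$ in both classes. For the Hölder condition, use the mean value theorem if $\|x-x'\|\le\|x\|/2$, and the bound on the two values otherwise.

In the limit experiment, replace $\zeta_0$ by $-\zeta_0$ and add $2c\zeta_0\lambda_0^{-s}\varphi(\lambda_0\,\cdot)$ to $\xi$. By the Cameron–Martin theorem, this transformation preserves null sets. It adds the polynomial $2c\zeta_0\lambda_0^{r-s}x^{\alpha_0}/\alpha_0!$ to $y$. It therefore leaves $V$ unchanged and changes $Z$. So $Z$ is not almost surely a function of $V$, and $\mathcal B_p(\pi)>0$. $\square$
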